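\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal H}

\title{How Many Bachelors Does a Stable Society Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $N$ men and $M$ women have independent, uniformly random, complete wish-lists. Initially everybody is single. A uniformly random blocking pair marries, and this is repeated until the matching is stable. This is the dynamics of Roth and Vande Vate. For $\nu_0N\le M\le N^{O(1)}$, where $\nu_0$ is an absolute constant, we prove that its duration has a sharp transition at $M\sim\frac12N\log N$.

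Put $\theta=N\log M/(2M)$ and fix $\eps>0$. If $\theta\le1-\eps$, then with high probability stability is reached after $(1+o(1))\,2M\log\frac1{1-\theta}$ weddings. If $\theta\ge1+\eps$, it takes $\exp(N^{1+o(1)})$ weddings.
\end{abstract}

\section{Introduction}

In the marriage problem the members of two groups, called men and women, rank the members of the other group. A man and a woman \emph{block} a matching if both prefer each other to their present situation. A matching without blocking pairs is \emph{stable}. Gale and Shapley \cite{GS} showed that a stable matching exists and that a central agency can find one quickly.

For random wish-lists the static problem is well understood \cite{Wilson,Knuth,Omero}. Nieuwenhuizen \cite{N} used replicas to compute the optimal state of a society in which the groups differ in size, so that some members must remain bachelors. He also raised the question which dynamics has that state as its stable solution. Ashlagi, Kanoria and Leshno \cite{AKL} found that a single surplus person makes the stable matchings nearly coincide. Pittel \cite{Pittel} showed that the stable matching is unique with high probability when the ratio of the group sizes tends to infinity.

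Behind Nieuwenhuizen's question lies a more basic one: does a society without an agency come to rest in a reasonable time? Knuth \cite{Knuth} observed that successive remarriages can cycle. Roth and Vande Vate \cite{RV} proved that randomly chosen blocking pairs lead to stability with probability one. Ackermann et al.\ \cite{A} constructed lists for which this takes exponential time. Polynomial bounds are known for lists with a special structure \cite{A,HMP,Rudov}. Rudov \cite{Rudov} showed that a market with a unique stable matching can be made exponentially slow by adding a small fraction of suitably designed agents. For random lists there are simulations \cite{Boudreau,Rudov}, which indicate very slow convergence. We know of no published proof of slow convergence for random lists, and of no earlier prediction of the transition found here.

Consider $N$ men and $M=\nu N$ women, with $\nu\ge1$. Each person has an independent, uniformly random ranking of the other group, and prefers any partner to being single. At each step a uniformly random blocking pair marries, and their former partners, if any, become single. We call such a step a \emph{wedding}. If the bride was married, her former husband is \emph{evicted}. Let $\tau$ be the number of weddings until the matching is stable, and put
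\[
L=\log M,\qquad \theta=\frac{NL}{2M}.
\]
``With high probability'' (whp) refers to both the lists and the dynamics, as $N\to\infty$.

\begin{theorem}\label{main}
There is an absolute constant $\nu_0$ with the following property. Fix $\eps>0$, let $\nu_0N\le M\le N^{O(1)}$, and let everybody be single initially.
\begin{enumerate}
\item[(a)] If $\theta\le1-\eps$, then whp
\[
\tau=(1+o(1))\,2M\log\frac1{1-\theta},
\]
and the number of evictions is $N\log\frac1{1-\theta}+o(N)$.
\item[(b)] If $\theta\ge1+\eps$, then whp
\[
\exp(N/\log^{12}N)\le\tau\le\exp(7N\log N).
\]
\end{enumerate}
\end{theorem}

Thus no large constant number of women per man lets the society settle in polynomial time. The required number is $\frac12\log N$, and just above it $O(N\log N)$ weddings suffice.

Section II explains the threshold and fixes the notation. Sections III and IV prove part (a). Section V proves the lower bound in (b). After the discussion, an appendix gives the upper bound in (b).

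\section{Scaling analysis}

\subsection{Origin of the threshold}

This subsection is heuristic. When $\nu$ is large, almost every woman is single. A man then moves to a uniformly random better place on his list, and he reaches the top in about $L$ moves. At each move he meets a married woman with probability $N/M$, and she takes him with probability $\frac12$. So one eviction causes on average $\theta$ further evictions.

This argument treats the lists as if they were drawn anew at each move. Since they are quenched, two difficulties arise. For $\theta<1$, an evicted man returns to the same favourites, so a small group of men might keep evicting each other. Section III rules this out. For $\theta>1$, dissatisfied wives leave first, which can push the factor $\frac12$ down and stop the cascade. Section V shows that the cascade is then restarted by men who share a first choice.

\subsection{Notation}

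Let $j_{i,r}$ be the $r$th choice of man $i$. Let $r_i$ be the rank of his wife, with $r_i=M+1$ if he is single. Give each entry $(i,r)$ an independent Poisson clock of rate one. A ring with $r<r_i$ is a \emph{proposal} to $j_{i,r}$. She accepts if she is single or prefers $i$ to her husband. The resulting sequence of weddings has the required law, and it is almost surely finite (see the appendix).

A proposal is a \emph{repeat} if the man has proposed to the same woman before. Otherwise it is a \emph{first proposal}. The evictions of a man divide his history into \emph{climbs}, during which his rank can only decrease. Let $n_i(t)\ge1$ be the number of climbs that he has begun by time $t$.

Positive constants $c,C$ may depend on $\eps$. We omit integer parts. We shall often use the following standard exponential martingale bound. Let $Y_t$ count events, and let $\Lambda_t$ be their integrated rate, or the sum of their conditional probabilities. For fixed $\delta>0$, except with probability $2e^{-c_\delta x}$,
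\begin{equation}\label{chernoff}
|Y_t-\Lambda_t|\le\delta\Lambda_t+x\qquad\text{for all }t.
\end{equation}

\section{Repeated proposals}

In Sections III and IV we assume $\theta\le1-\eps$, so that $N/M\le2/L$. Put $F_0=10NL/\eps$, which is $O(M)$. Let $T$ be the first time at which $F_0$ first proposals have been made in total, or $N^{0.9}$ by one man. Put $T=\infty$ if this never happens. In this section everything is counted up to time $T$, and $n_i=n_i(T)$.

\begin{proposition}\label{repeats}
Whp the following statements hold up to time $T$.
\begin{enumerate}
\item[(i)] Repeats cause $o(N)$ evictions and $o(NL)$ weddings.
\item[(ii)] Only $o(N)$ men make a repeat at a rank larger than $L$.
\item[(iii)] No man makes $N^{0.9}$ first proposals.
\end{enumerate}
\end{proposition}

Put $\omega=(\log L)^2$. We call a set \emph{rare} if its size is $o(NL^{-K})$ for every fixed $K$. By Markov's inequality, a set of expected size at most $NL^Ce^{-c\omega}$ is whp rare.

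\subsection{Estimates for one man}

The first lemma is a form of the principle of deferred decisions \cite{Wilson,Knuth}.

\begin{lemma}\label{poisson}
There is a constant $\lambda$ with the following property. Let $\mathcal E$ be a fixed set of entries which contains, for each man, either all of his entries or at most $M/4$ of them. Condition on the women in these entries. Then the process can be coupled with independent Poisson$(\lambda)$ variables $\hat d_j$ so that, except with probability $e^{-cN}$, every woman $j$ receives at most $\hat d_j$ first proposals through entries outside $\mathcal E$.
\end{lemma}

\begin{proof}
Reveal each other entry when it is first used in a proposal. To do so, read from a single sequence of independent uniform women until a woman appears who is not yet known to be elsewhere on this man's list. Before $T$ each draw succeeds with probability at least $\frac12$. So at most $3F_0$ draws are used, except with probability $e^{-cN}$.

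Choose $\lambda$ with $\lambda M\ge4F_0$. Let $\hat d_j$ count the occurrences of $j$ in an initial segment of the sequence whose length is an independent Poisson$(\lambda M)$ variable. This length exceeds $3F_0$, except with probability $e^{-cN}$.
\end{proof}

Let $d_{i,r}(t)$ be the number of men other than $i$ who have proposed to $j_{i,r}$ by time $t$. Put $c_0=e^{-\lambda}/2$. Man $i$ is \emph{$z$-clear} at time $t$ if
\begin{equation}\label{clear}
\#\{s<r:\ d_{i,s}(t)=0\}\ge c_0r
\end{equation}
for all $z\le r\le M$. Once lost, this property is never regained. If it holds, $z\le r\le M$ and $r_i\ge r$, then he moves to a rank smaller than $r$ at rate at least $c_0r$.

Let $f_i$ count the evictions of $i$ by first proposals. For $z\le L^2$,
\begin{equation}\label{tails}
\begin{gathered}
\Prob(i\text{ is not $z$-clear at }T)\le Ce^{-cz},\qquad \Prob(f_i>z)\le Ce^{-z},\\
\Prob\Big(\sum_{s\le r}d_{i,s}(T)>2\lambda r+z\text{ for some }r\Big)\le Ce^{-z}.
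\end{gathered}
\end{equation}
The first and third bounds follow from Lemma \ref{poisson}, with $\mathcal E$ the list of $i$. The second holds because each first proposal goes to his current wife with conditional probability at most $2/M$.

\begin{lemma}\label{oneman}
Fix all lists, a man $i$ and $z\ge\omega$. Count only events that occur while $i$ is $z$-clear.
\begin{enumerate}
\item[(a)] Let $r\ge z$. Except with probability $r^{-x/20}$, he makes at most $n_ir^{-0.9}+x$ proposals at rank $r$.
\item[(b)] Except with probability $2Le^{-cz}$, for all $t$ and all $u=z,2z,4z,\dots$, he has made at most $zn_i(t)$ proposals at ranks in $[u,2u)$ by time $t$.
\item[(c)] Let $k\ge z$, and stop counting also when $\sum_{s\le r}d_{i,s}\le Ar$ fails for some $r\ge k$. Given the past at its start, a climb ends with an eviction by a repeat, from a rank larger than $k$, with probability at most $CA/k$. If $CA/k\le\frac14$, there are at most $n_i/2+x$ such evictions, except with probability $e^{-x}$.
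\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $v$ count his proposals at rank $r$. Let $q\le n_i$ count his moves from a rank larger than $r$ to a rank smaller than $r$. While $r_i>r$, these counts increase at rate $1$ and at rate at least $c_0r$, respectively. Hence $r^{v/20}\exp(-qr^{-0.9})$ is a supermartingale. It exceeds $r^{x/20}$ if $v>n_ir^{-0.9}+x$.

(b) Let $v$ count the proposals in $[u,2u)$, and let $q$ count the moves across rank $u$. Then $(1+c_0/2)^v2^{-q}$ is a supermartingale, and it exceeds $e^{cz}$ if $v>zn_i(t)$. There are at most $2L$ values of $u$.

(c) Consider a marriage at rank $r>k$ that begins at time $t$. A man who first proposes to the wife during this marriage either succeeds at once or cannot succeed while it lasts. So the marriage ends through another man's repeat with probability at most $d_{i,r}(t)/(c_0r)$.

Each rank in $(u,2u]$ is entered at rate at most one, and only while $r_i>u$. The expected time with $r_i>u$ in one climb is at most $1/(c_0u)$. These ranks therefore contribute at most $2Au/(c_0u)^2$. Sum over $u=k,2k,4k,\dots$. For the last assertion, if $h$ of the first $n$ climbs end in this way, then $e^{h-n/2}$ is a supermartingale in $n$.
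\end{proof}

\subsection{A linear inequality for the numbers of climbs}

Whp all men are $L^2$-clear at $T$ and satisfy $f_i\le L^2$ and $\sum_{s\le r}d_{i,s}\le C(r+L)$ for all $r$. Whp, also, no woman is among the first $L^2$ choices of more than $L^2$ men.

Call a man \emph{good} if (\ref{clear}) holds at $T$ for $\omega\le r\le L^2$, and \emph{bad} otherwise. On the above event the good men are $\omega$-clear. The bad men whp form a rare set. Put
\[
(z_i,k_i)=(\omega,L^{0.6})\ \text{ for good men},\qquad (z_i,k_i)=(L^2,L^2)\ \text{ for bad men}.
\]
By Lemma \ref{oneman}(a), whp the number of weddings of $i$ at rank $r$ is at most
\begin{equation}\label{edge}
z_in_ir^{-0.9}+x_{i,r},
\end{equation}
where $x_{i,r}\le L^2$ for all entries and $x_{i,r}\le\omega$ outside a rare set of entries. For $r<z_i$ this holds trivially, since each climb visits a rank at most once.

A \emph{link} from $i$ to $i'\ne i$ is a pair of ranks $(r,s)$ such that $j_{i,r}=j_{i',s}$, $s\le k_{i'}$, and this woman prefers $i$ to $i'$. The link is \emph{used} if $i$ has proposed to her. At most $C(k_{i'}+L)$ used links end at $i'$. Define
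\[
\Sigma_{i'}=\sum_{\text{used links into }i'}z_in_ir^{-0.9}.
\]
An eviction of $i'$ is caused by a first proposal, or by a repeat while his rank exceeds $k_{i'}$, or else it goes along a used link. For the second kind apply Lemma \ref{oneman}(c) with $x=L^2$. Here $A=CL^{0.4}$ for good men and $A=C$ for bad men. For the third kind apply (\ref{edge}). We obtain, whp for all men,
\begin{equation}\label{linear}
n_{i'}\le2\Sigma_{i'}+\sigma_{i'},\qquad \sigma_{i'}\le L^5.
\end{equation}

Outside a rare set of men we may take $\sigma_{i'}=\omega^3$. Indeed, outside such a set the man is good, $f_{i'}\le\omega$, and $\sum_{s\le r}d_{i',s}\le Cr$ for $r\ge\omega$. Also Lemma \ref{oneman}(c) holds for him with $k=x=\omega$, and all links into him have $x_{i,r}\le\omega$. Only the at most $C\omega$ used links with $s\le\omega$ then need to be counted.

Put $p=5/4$ and
\[
B_{ii'}=\sum_{\text{links from $i$ to $i'$}}C(k_{i'}+L)^{1/4}z_i^{\,p}\,r^{-9/8},
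\]
where the sum includes the unused links. With a suitable $C$, H\"older's inequality and (\ref{linear}) give, for $y_i=(4\Sigma_i)^p$,
\begin{equation}\label{system}
n_i^p\le y_i+(2\sigma_i)^p,\qquad y_{i'}\le\sum_iB_{ii'}\big(y_i+(2\sigma_i)^p\big).
\end{equation}
The purpose of the power $p$ is to make the sum over $r$ converge. The row sums of $B$ are whp at most $L^6$.

\subsection{Chains of evictions}

The weight of a walk on the set of men is the product of its entries of $B$. Let $\pi_\ell$ be the total weight of the self-avoiding paths with $\ell$ steps. Let $\gamma_\ell$ be the total weight of the simple cycles with $\ell\ge2$ steps.

\begin{lemma}\label{paths}
For $1\le\ell\le\ell_0=\lceil32L/\log L\rceil$ we have $\E\pi_\ell\le NL^{-\ell/7}$ and $\E\gamma_\ell\le2L^{-\ell/7}$.
\end{lemma}

\begin{proof}
Fix the men of a path and the ranks $r\le M$, $s\le L^2$ of each link. The $\ell$ required coincidences of women have probability $M^{-\ell}$. Condition on them. We claim that any given $b$ of these men are all bad with probability at most
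\begin{equation}\label{allbad}
e^{-c\omega b}+M^{-c\sqrt\omega}.
\end{equation}

Reveal the entries involved in the links. Then reveal, one at a time, the other entries among the first $L^2$ choices of the men of the path. There are at most $L^3$ entries in all. Each new one shows a woman seen before with probability at most $2L^3/M$. Except with probability $M^{-c\sqrt\omega}$, this happens at most $\sqrt\omega$ times. In that case each man shares at most $2+\sqrt\omega$ of his revealed women with the other men of the path.

Apply Lemma \ref{poisson} to the revealed entries. An unshared woman $j_{i,s}$ with $\hat d=0$ has $d_{i,s}=0$. These events are independent and have probability $2c_0$. Chernoff's bound, summed over $r\ge\omega$, proves (\ref{allbad}).

Now sum over the next man and the two ranks of each step. A step between good men contributes at most
\[
C\,\frac NM\,L^{0.6}L^{1/4}\omega^{p}\le\tfrac12L^{-1/7}.
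\]
Each bad man multiplies the total by at most $L^5$. By (\ref{allbad}), the sum over the set of bad men gives a factor at most
\[
(1+L^5e^{-c\omega})^{\ell+1}+(2L^5)^{\ell+1}M^{-c\sqrt\omega}\le2^\ell,
\]
since $(2L^5)^{\ell_0+1}=M^{O(1)}$. This bounds $\E\pi_\ell$.

The links of a cycle cannot all use the same woman, because her preferences are transitive. So some man has different ranks on his two links. Revealing his list last shows that the coincidences have probability at most $M^{1-\ell}/(M-1)$. The rest of the argument is the same, without the factor $N$ for the starting point.
\end{proof}

By Markov's inequality, whp $\pi_\ell\le NL^{-\ell/8}$ and $\gamma_\ell\le L^{-\ell/8}$ for all $\ell\le\ell_0$. In particular $\pi_{\ell_0}\le M^{-3}$. Since $\pi_{a+b}\le\pi_a\pi_b$, it follows that $\sum_{\ell\ge\ell_0}\pi_\ell\le1/M$. A longer cycle consists of such a path and one more step. So the total weight $\gamma$ of all simple cycles is at most $2L^{-1/4}$.

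A walk is determined by its loop-erasure and the ordered list of erased cycles, as in cycle popping \cite{DBW}. Indeed, these data give the successive exits from every vertex. Hence the walks with a given loop-erasure have at most $1/(1-\gamma)$ times the weight of that path.

Let $W_i$ be the total weight of the walks of positive length from $i$. Then $\sum_iW_i\le3NL^{-1/8}$. For a rare set $E$, we bound the paths with fewer than $80$ steps by the row sums, and obtain
\[
\sum_{i\in E}W_i\le|E|L^{C}+2\sum_{\ell\ge80}\pi_\ell\le CNL^{-10}.
\]
The $y_i$ are finite and $B^\ell\to0$. Iterating (\ref{system}) therefore gives $\sum_iy_i\le\sum_i(2\sigma_i)^pW_i\le NL^{-1/9}$. Consequently, whp
\begin{equation}\label{moments}
\sum_in_i^{5/4}\le N\omega^4,\qquad \sum_i\Sigma_i\le NL^{-1/12}.
\end{equation}

\subsection{Proof of Proposition \ref{repeats}}

By Lemma \ref{oneman}(b) with $z=L^2$, whp each man $i$ has at most $3L^3n_i$ first proposals and at most $3L^3n_i$ weddings. Since $n_i\le(N\omega^4)^{4/5}$, this proves (iii). By (\ref{moments}) and H\"older's inequality, the men of any rare set have $o(N)$ climbs and $o(N)$ weddings in total. We may therefore disregard the bad men, and the men who violate Lemma \ref{oneman}(b) with $z=\omega$.

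Put $\rho=L^{1/100}$. Call a repeat by $i$ at time $t$ \emph{far} if its rank exceeds $\rho n_i(t)$. As long as $i$ is $\omega$-clear and obeys Lemma \ref{oneman}(b), he makes repeats in $[u,2u)$ at rate at most $\omega n_i(t)$. In each climb he can do so for an expected time of at most $1/(c_0u)$. Summing over dyadic $u\ge\rho n_i(t)/2$ gives at most $C\omega/\rho$ far repeats per climb in expectation. Whp there are at most $N\omega^4$ climbs, so there are $o(N)$ far repeats.

Only $o(N)$ men have $n_i>\sqrt L$. For the others, every repeat at a rank larger than $L$ is far. This proves (ii). The remaining repeats by $i$ have rank at most $\rho n_i$. They lead to at most $C\omega n_i\log(\rho n_i)\le C\omega^2n_i^{5/4}$ weddings, and the sum of this over $i$ is $o(NL)$.

It remains to count the evictions by repeats that are not far. By Lemma \ref{oneman}(c), a climb of a good man ends with such an eviction from a rank larger than $L^{0.6}$ with probability at most $CL^{-0.2}$. This gives $o(N)$ evictions. All the others go along used links with $r\le\rho n_i$. For these links $\omega\le\rho z_in_ir^{-0.9}$. By (\ref{edge}) and (\ref{moments}), they account for at most $(1+\rho)\sum_i\Sigma_i+o(N)=o(N)$ evictions. \qed

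\section{The number of weddings}

\subsection{The drift}

Let $u_i$ be the number of ranks smaller than $r_i$ at which $i$ has not yet proposed. First proposals occur at total rate $\sum_iu_i$. With $H(u)=\sum_{k=1}^u1/k$, put
\[
\Phi=\sum_iH(u_i),\qquad G=NH(M)-\Phi.
\]
Initially $G=0$. We reveal only the women who have received proposals and the outcomes of the comparisons they have made. Given this information, each woman's ranking is uniform among those consistent with her comparisons.

Call a man a \emph{repeater} if he has made a repeat. Call a married man \emph{tested} if his present wife has ever compared him with another man. At a first proposal before $T$, conditionally on the past and on the proposer,
\begin{equation}\label{drift}
-\frac{\#\text{repeaters}}N-o(1)\ \le\ \E[\Delta G]-\Big(1-\frac G{2M}\Big)\ \le\ \frac{\#\text{tested}}N+o(1).
\end{equation}

To prove this, let $i$ be the proposer. The woman is uniform among those to whom he has not proposed, independently of the rank. She is single with probability $1-o(1)$. If she accepts, $u_i$ becomes uniform on $\{0,\dots,u_i-1\}$, and $H(u_i)$ drops by exactly one on average. If she refuses, it drops by at most one. So the proposer contributes $1-o(1)$.

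Suppose that she is married to $i'$. She has never compared $i$ with anybody. If $i'$ is untested, she accepts with probability $\frac12$. If $i'$ is not a repeater, he has never lost one of her comparisons. Exchanging $i$ and $i'$ then maps the consistent rankings that favour $i$ injectively to consistent rankings that favour $i'$. So she accepts with probability at most $\frac12$.

An eviction of $i'$ lowers $G$ by $H(M)-H(u_{i'})+o(1)$. For a single man this expression is $o(1)$, and at most $N^{0.9}$ wives have had an earlier proposal from $i$. Summing over $i'$ and using $H(M)/(2M)\le1/N$ gives (\ref{drift}).

There are at most $F_0$ first proposals, and each changes $G$ by $O(L)$. By Azuma's inequality their martingale part is whp $o(N)$, uniformly in time. The same holds for the number of \emph{collisions}, by which we mean first proposals to married women. A first proposal is a collision with conditional probability at most $3/L$.

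\subsection{Convergence}

Let $T'$ be the minimum of $T$ and the first time at which there are $\eps N/2$ repeaters. We have $G/(2M)\le1-\eps+o(1)$, so before $T'$ the drift is at least $\eps/3$. Repeats lower $G$ only through evictions, by $o(NL)$ in total according to Proposition \ref{repeats}(i). Hence whp, over every subinterval of $[0,T']$ that contains $F$ first proposals,
\begin{equation}\label{progress}
\Delta\Phi\le-\eps F/3+o(NL).
\end{equation}
Fewer than $F_0$ first proposals are therefore made up to $T'$. In view of Proposition \ref{repeats}(iii), $T'$ can be finite only because of the repeaters.

By (\ref{chernoff}), whp $\int_0^T\sum_iu_i\,dt\le2F_0$. So for $t\le T'$ we have $\sum_iu_i\le2F_0/t$ at some time before $t$. Now use $H(u)\le1+\log(1+u)$, concavity and (\ref{progress}). This gives
\begin{equation}\label{phiupper}
\Phi(t)\le N\log(1+1/t)+o(NL)\qquad(t\le T').
\end{equation}
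Put $t_1=L^{-3}$. By (\ref{progress}) and (\ref{phiupper}), only $o(NL)$ first proposals occur in $[t_1,T']$. They include $o(N)$ collisions.

Consider the earliest repeat of a repeater. By Proposition \ref{repeats}(ii) we may assume that its rank is at most $L$. He has proposed at this rank before, and either he was rejected then or he has been evicted since. The expected number of men who propose at a rank at most $L$ before $t_1$ is at most $NLt_1=o(N)$. Any other such repeater was involved in a collision after $t_1$, or was evicted by a repeat. So there are only $o(N)$ repeaters. We conclude that whp $T'=T=\infty$.

\subsection{The exact constant}

Before $t_1$ repeats occur at rate at most $F_0$. So whp there are $o(N)$ of them, and they change $G$ by $o(NL)$. We show next that only $o(N)$ men are tested at any time before $t_1$.

Put $a(t)=\log\min(M,1/t)$. We claim that whp, uniformly for $t\le t_1$,
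\begin{equation}\label{front}
\sum_i|H(u_i(t))-a(t)|=o(NL).
\end{equation}
Let $t\ge1/M$. With probability at least $1-1/L$, none of the first $1/(tL)$ clocks of a given man has rung by time $t$. In that case $u_i\ge1/(tL)$ throughout $[0,t]$. Chernoff's bound at the times $t=2^h/M$ shows that, at all times, all but $2N/L$ men have $H(u_i)\ge a(t)-O(\log L)$. Together with (\ref{phiupper}) and $u_i\le M$, this proves (\ref{front}).

Fix $\eta>0$, and consider at time $t$ the last $\eta NL$ first proposals. They include at most $3\eta N+o(N)$ collisions. If fewer proposals have been made so far, this already bounds the number of tested men by $6\eta N+o(N)$. Otherwise, let these proposals occupy the interval $(t',t]$. A tested man who was involved neither in one of these collisions nor in a repeat has $u_i(t')=u_i(t)$. But (\ref{progress}) and (\ref{front}) give $a(t')-a(t)\ge\eps\eta L/4$. By (\ref{front}) again, only $o(N)$ men have $u_i(t')=u_i(t)$. Since $\eta$ is arbitrary, $o(N)$ men are tested.

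Let $G_k$ be the value of $G$ after the $k$th first proposal. Both error terms in (\ref{drift}) are now $o(1)$, so before $t_1$
\[
G_k=\sum_{m<k}\Big(1-\frac{G_m}{2M}\Big)+o(NL).
\]
Since $k=O(M)$, Gronwall's inequality yields
\[
G_k=2M(1-e^{-k/2M})+o(NL).
\]
At time $t_1$ we have $G=NL+o(NL)$, and hence $k=2M\log\frac1{1-\theta}+o(NL)$. Only $o(NL)$ first proposals come later, only $O(N)$ are rejected, and repeats add $o(NL)$ weddings. As $2M\log\frac1{1-\theta}\ge NL$, this proves the formula for $\tau$.

Finally, after the first $\eta NL$ first proposals we have $a(t)\le(1-\eps\eta/4)L$. By (\ref{front}), only $o(N)$ men are then single at any time before $t_1$. So each further first proposal before $t_1$ causes an eviction with conditional probability $(1+o(1))N/(2M)$. All other evictions number at most $3\eta N+o(N)$. Letting $\eta\to0$ gives $N\log\frac1{1-\theta}+o(N)$ evictions. This proves Theorem \ref{main}(a).

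\section{Too few bachelors}

Now let $\theta=L/(2\nu)\ge1+\eps$, so that $\nu\le L$ and $L\sim\log N$. As in the constructed examples of \cite{A,Rudov}, the slowness comes from a drift away from stability. Here that drift must be extracted from the random lists.

Fix $\delta<1/20$ with $(1-10\delta)(1+\eps)\ge1+\eps/2$. We give the proof for $\nu\ge\nu_0(\eps)$, a sufficiently large constant. This gives the theorem with $\nu_0=\nu_0(1)$, because bounded $\nu$ implies $\theta\ge2$ for large $N$. Put
\[
x=NL^{-10},\qquad R=L^{20}.
\]

\subsection{Properties of the lists}

A man is \emph{home} if he is married to his first choice, and \emph{away} otherwise. He can leave home only by eviction. A woman is \emph{private} to a man if she is among his first $30$ choices and among nobody else's.

Two men are \emph{rivals} if they have the same first choice and she is not among the first $30$ choices of a third man. The rival whom she prefers is the \emph{winner}. The other is the \emph{loser}.

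Let $\cH$ be a set of men with distinct first choices. A \emph{target} of man $i$ is a woman who is the first choice of a man in $\cH$ and prefers $i$ to that man. We say that $i$ is \emph{obstructed} for $\cH$ if, for some $R\le r\le M$, fewer than $(1-7\delta)r/(2\nu)$ of his first $r$ choices are targets. This property persists when $\cH$ shrinks.

\begin{lemma}\label{lists}
Whp the lists have the following properties.
\begin{enumerate}
\item[(i)] At most $40N/\nu$ men have a first choice who is not private. At most $N\nu^{-9}$ men have fewer than $21$ private women. There are at least $0.4N/\nu$ pairs of rivals.
\item[(ii)] For every man $i$, at least $0.4N$ men have a first choice who prefers $i$ to them, and so do at least $N/(10\nu)$ winners.
\item[(iii)] For every such set $\cH$ with $|\cH|\ge(1-2\delta)N$, at most $x$ men are obstructed.
\end{enumerate}
\end{lemma}

\begin{proof}
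(i) The three expectations are at most $30N/\nu$, at most $CN\nu^{-10}$, and $(1+o(1))e^{-30/\nu}N/(2\nu)$. Changing one man's list changes each count by $O(1)$. So the deviations are whp less than $N^{2/3}$.

(ii) Condition on the men's lists. Each private first choice prefers $i$ to the corresponding man with probability $\frac12$. The first choice of two other men who are rivals prefers $i$ to both with probability $\frac13$. Different women are independent, so Chernoff's bound applies.

(iii) Generate the women's lists from independent uniform costs $w_{ij}\in[0,1]$, a lower cost being better. Condition on the first choices and on the costs $w_{i,j_{i,1}}$. Whp these costs sum to $(\frac12+o(1))N$. Their sum over any admissible $\cH$ is then at least $(1-5\delta)N/2$.

The remaining lists and costs are independent for different men. For fixed $\cH$, the expected number of targets at ranks $2,\dots,r$ is at least $(1-6\delta)r/(2\nu)$. Chernoff's bound holds for sampling without replacement \cite{Hoeffding}. So a man has too few targets at these ranks, for some $r\ge R$, with probability at most $\sum_{r\ge R}e^{-cr/\nu}\le e^{-L^{18}}$. A union bound over $\cH$ and over the set of obstructed men gives $4^Ne^{-xL^{18}}\to0$.
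\end{proof}

From now on fix lists with these properties. Let $X$ be the set of men with $r_i>30$, and let $A$ be the number of men who are away. If a man's private woman is married to somebody else, her husband lies in $X$. Hence, in every matching,
\begin{equation}\label{rates}
\begin{aligned}
\text{rate of exits from }X&\ge19|X|-20N\nu^{-9},\\
\text{rate of returns home}&\ge A-|X|-40N/\nu.
\end{aligned}
\end{equation}
A man enters $X$ only by eviction.

\subsection{The cascade is always restarted}

Call a matching \emph{loaded} if at least $D=N\nu^{-3}$ winners are away. Put $t_*=\log\nu$.

\begin{proposition}\label{renew}
Start at time $0$ from any loaded matching. Except with probability $Ce^{-cx}$, there are at least $\delta N$ evictions during $[1,t_*]$, and the matching is loaded at some time in $[1,t_*+1]$.
\end{proposition}

\begin{proof}
We use (\ref{chernoff}) and Chernoff's bound a bounded number of times and discard the exceptional events. A single man marries at rate at least $M-N$. So we may also assume that every man who is single at time $t_*-2$ or $t_*$ marries within one unit of time.

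In Steps 1--4 we suppose that there are fewer than $\delta N$ evictions during $[1,t_*]$, and derive a contradiction.

\medskip\noindent\emph{Step 1: most men come home.}
Put $t_0=1+10/\delta$. During $[1,t_0]$ the exits from $X$ and the returns home number at most $4N$ together. By (\ref{rates}) their total rate is at least $A-50N/\nu$. If $A\ge\delta N$ throughout, the integrated rate would be at least $9N$. So $A<\delta N$ at some time in $[1,t_0]$.

For $t_0\le t\le t_*$, let $\cH_t$ be the set of men who are home throughout $[t_0,t]$. Then $|\cH_t|\ge(1-2\delta)N$.

\medskip\noindent\emph{Step 2: there can be very few evictions after $t_0$.}
Let $V(t)=|\cH_{t_0}\setminus\cH_t|$. Call a man \emph{running} from the moment he leaves $\cH_t$ until he is obstructed for $\cH_t$ or has rank at most $R$. Let $P(t)$ count the proposals by running men. Each of them evicts a man of $\cH_t$ with conditional probability at least $(1-7\delta)/(2\nu)$. Therefore
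\begin{equation}\label{VP}
V\ge(1-8\delta)\frac P{2\nu}-x.
\end{equation}
In particular $P\le3\nu N$. Running men propose at rate at least $R$. So at some time $t\in[t_*-1,t_*]$ at most $4\nu N/R\le x$ men are running. At most $x$ men have been obstructed. Thus at least $V(t)-2x$ men have run from rank $M+1$ to a rank at most $R$.

A running man proposes at rank $\lceil U(r_i-1)\rceil$, with $U$ uniform on $[0,1]$. This lowers $\log r_i$ by at most $\log(1/U)+1/R$. By the exponential bound for sums of independent exponential variables, the total decrease is at all times at most $(1+\delta)P+x$. Hence
\[
(V(t)-2x)\log(M/R)\le(1+\delta)P(t)+x.
\]
If $V(t)>3x$, this and (\ref{VP}) give
\[
V(t)+x\ge(1-10\delta)\,\theta\,(V(t)-3x)\ge(1+\eps/2)(V(t)-3x).
\]
In either case $V(t_*-1)\le V(t)\le Cx$.

Every eviction during $[t_0,t_*-2]$ is followed by a wedding of the evicted man before $t_*-1$. By Lemma \ref{lists}(ii), the wedding of any single man evicts a man of $\cH_t$ with conditional probability at least $(0.4-2\delta)/\nu\ge1/(4\nu)$. So the number of all evictions during $[t_0,t_*-2]$ is at most $C\nu x$. This is less than
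\[
Q=N\nu^{-5}.
\]

\noindent\emph{Step 3: few men remain in $X$.}
Let $Z$ be $|X|$ minus the number of entries into $X$ since $t_0$. It is nonincreasing, and $Z\le|X|\le Z+Q$ up to time $t_*-2$. While $Z\ge Q$, it decreases at rate at least $10Z$ by (\ref{rates}).

Compare it with $N$ independent lifetimes of rate $10$. The expected number that survive from $t_0$ to $t_*-4$ is $CN\nu^{-10}\le Q/10$. Therefore $|X|\le2Q$ throughout $[t_*-4,t_*-2]$.

\medskip\noindent\emph{Step 4: the rivals cause too many evictions.}
Take $D$ pairs of rivals whose winners are away at time $0$. Select a pair if the winner's first-choice clock rings for the first time in $(t_*-3,t_*-2]$, and the loser's first-choice clock rings in $(t_*-4,t_*-3]$. The pairs are selected independently, with probability $e^3(1-e^{-1})^2/\nu>7/\nu$. So at least $N\nu^{-4}$ are selected.

At the loser's ring the woman is not married to the winner. If she is married to a third man, that man lies in $X$. Rings of this last kind occur at total rate at most $|X|\le2Q$, so they affect at most $5Q$ pairs. In every other selected pair the loser is home after his ring. He is then evicted, at the latest when the winner's clock rings.

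This gives at least $N\nu^{-4}-5Q>Q$ evictions during $[t_0,t_*-2]$, contrary to Step 2. The first assertion follows.

\medskip\noindent\emph{Step 5: reloading.}
By the first assertion, at least $\delta N$ weddings of single men occur during $[1,t_*+1]$. Suppose that fewer than $D$ winners are away throughout this interval. By Lemma \ref{lists}(ii), each of these weddings evicts a winner from home with conditional probability at least
\[
\frac{N/(10\nu)-D}M\ge\frac1{20\nu^2}.
\]
So there are at least $\delta N/(40\nu^2)$ such evictions. But winners return home at total rate at most $D$, so there are at most $D+2Dt_*+x$ of them. For $\nu\ge\nu_0(\eps)$ these bounds contradict each other.
\end{proof}

The empty matching is loaded. Apply Proposition \ref{renew} repeatedly, each time restarting at the first loaded state after a delay of one unit of time. Whp the first $J=\exp(N/L^{11})$ applications all succeed. Each of them contains a wedding, and any wedding belongs to at most $t_*+1$ of them. Hence
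\[
\tau\ge J/(t_*+1)\ge\exp(N/\log^{12}N).
\]
Together with the appendix, this proves Theorem \ref{main}(b).

\section{Discussion}

We have determined, for $\nu_0N\le M\le N^{O(1)}$ and $\theta$ bounded away from one, when random remarriage brings a society with uniformly random wish-lists to rest quickly. For $M=aN\log N$ with fixed $a>\frac12$, an average man is evicted $\log\frac{2a}{2a-1}+o(1)$ times. This number diverges as $a$ decreases to $\frac12$. For fixed $a<\frac12$ the process lasts for $\exp(N^{1+o(1)})$ weddings.

The number of stable solutions gives no sign of this transition. On both sides of it the stable matching is whp unique \cite{Pittel}. What changes is whether one evicted man, on his way back to the top of his list, evicts more or fewer than one other man on average.

The lower bound in part (b) needs only a loaded initial state. It therefore also holds for any initial matching chosen independently of the lists, since almost nobody is then home.

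Theorem \ref{main} does not cover the ratios $1\le\nu<\nu_0$ or the critical window $\theta\to1$. In the slow phase it determines $\log\tau$ only up to a power of $\log N$.

\section*{Appendix: A short path to stability}

The following argument steers towards a fixed stable matching, an idea used for the roommate problem in \cite{DMX}.

\begin{lemma}
For any complete strict lists with $M\ge N$, a stable matching can be reached from any matching in at most $3N$ weddings.
\end{lemma}

\begin{proof}
Fix a stable matching $\mu^*$. It marries all men. For a matching $\mu$ put $k=|\mu^*\setminus\mu|$. Call $\mu$ \emph{closed} if no couple of $\mu^*$ blocks it. If $\mu$ is not closed, one wedding lowers $k$ by one.

Let $\mu$ be closed, and call a person lucky if he or she strictly prefers $\mu$ to $\mu^*$. Each couple of $\mu^*\setminus\mu$ contains a lucky person. Each lucky person lies in a couple of $\mu\setminus\mu^*$, and by stability of $\mu^*$ such a couple contains at most one. Thus
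\[
k\le\#\text{lucky}\le|\mu\setminus\mu^*|\le k.
\]
So $\mu$ marries all men, and every lucky person is married in $\mu^*$. It follows that $\mu$ and $\mu^*$ marry the same persons.

If $\mu$ is closed but unstable, marry any blocking pair $(i,j)$. The new matching is not closed, because the set of married persons has changed. Then marry blocking couples of $\mu^*$ until the matching is closed again. Let $k'$ be the new value of $k$.

If the first wedding broke no couple of $\mu^*$, then $k'<k$. Otherwise stability of $\mu^*$ shows that it broke exactly one, and that $j$ was married. The two abandoned partners are then not a couple of $\mu^*$. So at least two further weddings are needed to reach a closed matching, and again $k'<k$. The whole round takes at most $k-k'+2\le3(k-k')$ weddings. Since $k\le N$ initially, the lemma follows.
\end{proof}

From any state the dynamics therefore becomes stable within $3N$ weddings with probability at least $(NM)^{-3N}$. Hence $\E\tau\le3N(NM)^{3N}$. For $\theta\ge1$ this is $\exp((6+o(1))N\log N)$, and Markov's inequality gives the upper bound in Theorem \ref{main}(b).

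\end{document}
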